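\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{claim}{Claim}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\Th}{\widehat T}
\newcommand{\TG}{T_{\mathcal G}}
\newcommand{\ThG}{\widehat T_{\mathcal G}}
\newcommand{\eps}{\varepsilon}

\title{An Elementary Proof of the Compounding Error Bound\\ in Model-based Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the bound of Asadi, Misra, and Littman on the multi-step Wasserstein error of a Lipschitz model. Earlier proofs rest on Kantorovich--Rubinstein duality or on a measurable choice of optimal couplings. We give a short proof that needs neither, and that uses nothing about the Wasserstein metric beyond its definition. It compares the model with the environment at a discrete intermediate distribution. The result is one inequality containing both Lipschitz constants, and their minimum appears when we choose where to put that distribution. We finish by deducing the accompanying bound on value error.
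\end{abstract}

\section{Introduction}

An agent that plans with a learned model feeds the model's predictions back into it, so a mistake made at one step affects every later step \citep{talvitie2014}. The main theorem of \citet{asadi2018} measures this effect. If the one-step Wasserstein error is at most $\Delta$, then the $n$-step error is at most $\Delta(1+\bar K+\dots+\bar K^{n-1})$, where $\bar K$ is the smaller of the Lipschitz constants of the model and the environment.

For deterministic dynamics, such a bound follows from the triangle inequality. For stochastic dynamics on a continuous space, there is one real difficulty: accuracy is assumed at individual states, but it is needed at distributions over states. Every earlier proof that we know of makes this passage with a substantial theorem of optimal transport, either duality or measurable selection.

In this paper, we show that no such theorem is needed. At a discrete distribution, accuracy follows by taking a weighted sum. The theorem assumes that the model and the environment are \emph{both} Lipschitz, and this lets us move the comparison to a discrete distribution at arbitrarily small cost. Earlier proofs use the two Lipschitz assumptions one at a time, whereas we use them together.

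We obtain the theorem with its original constant, for every start distribution and action sequence. The proof has one lemma, the triangle inequality for the Wasserstein metric, and we prove that as well.

\section{Background}

We work with a Markov decision process (MDP) $\langle\cS,\cA,R,T,\gamma\rangle$ with transition kernel $T(\cdot\mid s,a)$ and discount rate $\gamma\in[0,1)$. The state space $(\cS,d)$ is a separable metric space, and a distribution is a Borel probability measure on it. This covers every subset of $\mathbb R^m$ and every Polish space, the latter being the setting of the duality theorem used by \citet{asadi2018}. A distribution is \emph{discrete} if it is concentrated on countably many states.

\subsection{Lipschitz Continuity}

\begin{defn}
A map $f$ from $(M_1,d_1)$ to $(M_2,d_2)$ is \emph{Lipschitz with constant} $K<\infty$ if
\[
d_2\big(f(x),f(y)\big)\le K\,d_1(x,y)
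\]
for all $x$ and $y$ at finite distance from each other.
\end{defn}

We apply this definition both to maps on states and to maps on distributions.

\subsection{Wasserstein Metric}

\begin{defn}
A \emph{coupling} of distributions $\alpha$ and $\beta$ is a pair of random states $(X,Y)$ with $X\sim\alpha$ and $Y\sim\beta$. Its \emph{cost} is $\E\,d(X,Y)$. The \emph{Wasserstein distance} $W(\alpha,\beta)\in[0,\infty]$ is the infimum of the costs of all couplings.
\end{defn}

Clearly $W$ is symmetric. We also need the following standard fact.

\begin{lemma}[Triangle Inequality]\label{lem:triangle}
Any three distributions satisfy $W(\alpha,\beta)\le W(\alpha,\rho)+W(\rho,\beta)$.
\end{lemma}

The appendix proves it in a few lines.

\section{Lipschitz Models}

We recall the setting of \citet{asadi2018}, in which a model makes a prediction by applying a random function to the current state.

\begin{defn}
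A \emph{Lipschitz model class} $F_g$ is a family of maps $f:\cS\to\cS$, each Lipschitz with constant $K_F$, together with a distribution $g(\cdot\mid a)$ on the family for every action $a$. Its kernel $\Th(\cdot\mid s,a)$ is the law of $f(s)$ for $f\sim g(\cdot\mid a)$. The model is \emph{$\Delta$-accurate} if
\[
W\big(T(\cdot\mid s,a),\Th(\cdot\mid s,a)\big)\le\Delta\qquad\text{for all $s$ and $a$.}
\]
\end{defn}

As usual, $f(s)$ is taken to be jointly measurable in $f$ and $s$. This is automatic for a countable family.

The \emph{generalized transition functions} send distributions to distributions:
\[
\TG(\cdot\mid\mu,a):=\int T(\cdot\mid s,a)\,\mu(ds),\qquad
\ThG(\cdot\mid\mu,a):=\int \Th(\cdot\mid s,a)\,\mu(ds).
\]
In particular, $\ThG(\cdot\mid\mu,a)$ is the law of $f(X)$, where $X\sim\mu$ and $f\sim g(\cdot\mid a)$ are independent. We call $\TG$ Lipschitz with constant $K_T$ if, for every $a$, the map $\mu\mapsto\TG(\cdot\mid\mu,a)$ is Lipschitz with that constant with respect to $W$.

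\section{On the Choice of Intermediate Distribution}

To use $\Delta$-accuracy, we must give the model and the environment the same input distribution $\rho$. Accuracy supplies a cheap coupling of their outputs at each state, and we would like to average these couplings over $\rho$. For a general $\rho$, the average is an integral, which makes sense only if the couplings depend measurably on the state. For a discrete $\rho$, it is a sum, and any choice of couplings will do.

Discrete distributions are easy to obtain by rounding. Fix a dense sequence in $\cS$ and some $\eps>0$, and let $r(s)$ be the first member of the sequence at distance less than $\eps$ from $s$. The map $r$ is Borel and takes countably many values. For $X\sim\alpha$, write $\alpha_\eps$ for the law of $r(X)$. Then $\alpha_\eps$ is discrete, and the coupling $(X,r(X))$ shows that
\begin{equation}\label{eq:round}
W(\alpha,\alpha_\eps)\le\eps .
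\end{equation}

\section{Bounding the Compounding Error}

Fix a start distribution $\mu$ and actions $a_0,a_1,\dots$. The true and predicted state distributions are given by $\mu_0=\widehat\mu_0=\mu$ and
\[
\mu_{n+1}:=\TG(\cdot\mid\mu_n,a_n),\qquad
\widehat\mu_{n+1}:=\ThG(\cdot\mid\widehat\mu_n,a_n).
\]
The $n$-step error is $\delta(n):=W(\mu_n,\widehat\mu_n)$.

\begin{theorem}[Theorem 1 of \citealp{asadi2018}]\label{thm:main}
Let $F_g$ be a $\Delta$-accurate Lipschitz model class with constant $K_F$, let $\TG$ be Lipschitz with constant $K_T$, and put $\bar K=\min\{K_F,K_T\}$. For every $n\ge1$,
\[
\delta(n)\le\Delta\sum_{i=0}^{n-1}\bar K^{\,i}.
\]
\end{theorem}

\begin{proof}
Fix an action $a$, and abbreviate $\TG(\cdot\mid\alpha,a)$ to $T\alpha$ and $\ThG(\cdot\mid\alpha,a)$ to $\Th\alpha$. Let $\alpha,\beta,\rho$ be distributions at finite distance from one another, with $\rho$ discrete. By the triangle inequality,
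\begin{equation}\label{eq:key}
W(T\alpha,\Th\beta)\ \le\
\underbrace{W(T\alpha,T\rho)}_{\le\,K_T W(\alpha,\rho)}
+\underbrace{W(T\rho,\Th\rho)}_{\le\,\Delta}
+\underbrace{W(\Th\rho,\Th\beta)}_{\le\,K_F W(\rho,\beta)} .
\end{equation}
The first bound is the hypothesis on $\TG$. For the second, take any $\eta>0$ and, at each atom $s$ of $\rho$, couple $T(\cdot\mid s,a)$ with $\Th(\cdot\mid s,a)$ at cost at most $\Delta+\eta$. The mixture of these couplings with weights $\rho(\{s\})$ couples $T\rho$ with $\Th\rho$ at cost at most $\Delta+\eta$. For the third, if $(Z,Y)$ couples $\rho$ with $\beta$ and $f\sim g(\cdot\mid a)$ is independent of it, then $(f(Z),f(Y))$ couples $\Th\rho$ with $\Th\beta$ at no more than $K_F$ times the cost.

Now take $\rho=\beta_\eps$ if $K_T\le K_F$, and $\rho=\alpha_\eps$ otherwise. By \eqref{eq:round} and the triangle inequality, the larger constant in \eqref{eq:key} multiplies a distance of at most $\eps$, and the smaller one multiplies a distance of at most $W(\alpha,\beta)+\eps$. Letting $\eps\to0$ gives
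\begin{equation}\label{eq:step}
W(T\alpha,\Th\beta)\le\Delta+\bar K\,W(\alpha,\beta).
\end{equation}
Starting from $\delta(0)=0$, we therefore have $\delta(n+1)\le\Delta+\bar K\,\delta(n)$ at every step, and the bound follows.
\end{proof}

If $K_F$ is instead read as the Lipschitz constant of $\ThG$ itself, the third bound in \eqref{eq:key} is a hypothesis and needs no argument. The proof also applies to the $p$-Wasserstein metric for any $p\in[1,\infty]$, provided the hypotheses are stated in that metric: take the cost to be the $L^p$ norm of $d(X,Y)$, and use Minkowski's inequality in Lemma~\ref{lem:triangle}. Bounds of this kind for $p=2$ appear in \citet{pagani2020}.

Several earlier arguments lead to Theorem~\ref{thm:main}. \citet{asadi2018} prove the case $n=1$ by duality, show in a separate lemma that $\ThG$ is Lipschitz, and then run one induction for each constant. Essentially the same estimate appears earlier in the perturbation theory of Markov chains \citep{pillai2014,rudolf2018}, which has the shortest proofs that we know of. \citet[Theorem 3.1]{rudolf2018} use a telescoping identity, Dobrushin's contraction inequalities, and the inequality $W(T\rho,\Th\rho)\le\int W\big(T(\cdot\mid s,a),\Th(\cdot\mid s,a)\big)\rho(ds)$ for general $\rho$, a consequence of duality. \citet[Theorem 19.2.1]{rudolf2024} couple the two trajectories, citing a theorem that provides a measurable kernel of optimal couplings. One can also propagate a Lipschitz function backward in time, as is done for value functions by \citet{subramanian2022}, but duality is then needed to turn the outcome into a bound on $W$.

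These arguments are brief once their imported theorems are granted. Ours is about as long as the briefest of them and imports nothing. It uses no duality, measurable selection, disintegration, or compactness, and it never needs an optimal coupling to exist. The Markov chain results are more general in other respects. They allow nonseparable metrics, and they need only one of the two kernels to be Lipschitz, and only between individual states. Theorem~\ref{thm:main} does not call for this generality, but Claim~\ref{claim:one} in the appendix records the one-kernel variant for comparison.

The individual steps of our proof are classical. The recursion is familiar from the deterministic case \citep{venkatraman2015}. Applying one random map to two states is the standard coupling for iterated random functions \citep{diaconis1999}, and it underlies the first proof of Lemma~1 in \citet{asadi2018}. Discrete approximation was used by \citet{clement2008} to prove the triangle inequality without disintegration, and by \citet{fritz2019} to build Wasserstein spaces from finite samples. What we add is the use of \eqref{eq:key} with $\rho$ left free, so that a single choice both removes the measurability problem and produces the minimum $\bar K$.

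\section{From Prediction Error to Value Error}

We now turn to the value bound of \citet{asadi2018}, which likewise needs no duality. Suppose that there is a single action and that the reward is a function of the state. Take $\mu$ to be the point mass at $s$, and define
\[
V_T(s):=\sum_{n=0}^\infty\gamma^n\int R\,d\mu_n,\qquad
V_{\Th}(s):=\sum_{n=0}^\infty\gamma^n\int R\,d\widehat\mu_n .
\]
As in the original statement, these values are assumed to exist, and $R$ may be unbounded.

\begin{theorem}[Theorem 2 of \citealp{asadi2018}]\label{thm:value}
In the setting of Theorem~\ref{thm:main}, let $R$ be Lipschitz with constant $K_R$, and let $\gamma\bar K<1$. For every state $s$,
\[
\big|V_T(s)-V_{\Th}(s)\big|\le\frac{\gamma K_R\Delta}{(1-\gamma)(1-\gamma\bar K)} .
\]
\end{theorem}

\begin{proof}
Every coupling $(X,Y)$ of $\mu_n$ and $\widehat\mu_n$ satisfies $|\E R(X)-\E R(Y)|\le K_R\,\E\,d(X,Y)$. The expected rewards at step $n$ therefore differ by at most $K_R\,\delta(n)$. Applying Theorem~\ref{thm:main} and exchanging two sums of nonnegative terms, we get
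\[
\big|V_T(s)-V_{\Th}(s)\big|
\le K_R\Delta\sum_{i=0}^\infty\bar K^{\,i}\sum_{n=i+1}^\infty\gamma^n
=\frac{\gamma K_R\Delta}{1-\gamma}\sum_{i=0}^\infty(\gamma\bar K)^i
=\frac{\gamma K_R\Delta}{(1-\gamma)(1-\gamma\bar K)} .\qedhere
\]
\end{proof}

Neither bound can be improved in general, since both are attained in the linear example of \citet[Claim 2]{asadi2018}.

\section{Conclusion}

We proved the compounding error bound for Lipschitz models, and the value bound that follows from it, directly from the definition of the Wasserstein metric. When both the model and the environment are Lipschitz, it is enough to compare them at discrete distributions, where averaging couplings is elementary. The stochastic bound then follows from the triangle inequality, just as the deterministic one does.

\appendix
\section*{Appendix}

\noindent\textbf{Lemma~\ref{lem:triangle}} (Triangle Inequality)\textbf{.}
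\emph{Any three distributions satisfy $W(\alpha,\beta)\le W(\alpha,\rho)+W(\rho,\beta)$.}

\begin{proof}
We discretize, following the idea of \citet{clement2008}. Let $(X,Z)$ couple $\alpha$ with $\rho$, and let $(Z',Y)$ couple $\rho$ with $\beta$. Both $r(Z)$ and $r(Z')$ have the discrete law $\rho_\eps$. Draw an atom $c\sim\rho_\eps$. Then, independently, draw $(X,Z)$ conditioned on $r(Z)=c$ and $(Z',Y)$ conditioned on $r(Z')=c$. Both events have positive probability, so the conditioning is elementary. Averaged over $c$, each pair keeps its original joint law, and now $d(Z,Z')\le2\eps$. Hence
\[
W(\alpha,\beta)\le\E\,d(X,Y)\le\E\,d(X,Z)+2\eps+\E\,d(Z',Y).
\]
Let $\eps\to0$ and take the infimum over the two couplings.
\end{proof}

The proofs of Theorems~\ref{thm:main} and~\ref{thm:value} are now complete. The following known variant is not used in them, and it is the only place where we call on duality.

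\begin{claim}\label{claim:one}
Let $(\cS,d)$ be complete and separable, and let $\Th$ be $\Delta$-accurate. Suppose only that one kernel $P\in\{T,\Th\}$ satisfies $W\big(P(\cdot\mid x,a),P(\cdot\mid y,a)\big)\le K\,d(x,y)$ for all $x,y,a$. Then \eqref{eq:step}, and hence the bound of Theorem~\ref{thm:main}, holds with $K$ in place of $\bar K$.
\end{claim}

\begin{proof}
On such a space, $W(\alpha,\beta)$ equals the supremum of $\int h\,d\alpha-\int h\,d\beta$ over bounded functions $h:\cS\to\mathbb R$ with Lipschitz constant $1$ \citep[Theorem 1.14]{villani2003}. Fix such an $h$ and an action $a$, and let $u(s)$ and $\widehat u(s)$ be the means of $h$ under $T(\cdot\mid s,a)$ and $\Th(\cdot\mid s,a)$. Then $|u-\widehat u|\le\Delta$, and one of $u,\widehat u$ is Lipschitz with constant $K$. In either case, $u(x)-\widehat u(y)\le\Delta+K\,d(x,y)$. For any coupling $(X,Y)$ of $\alpha$ and $\beta$, it follows that
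\[
\int h\,d(T\alpha)-\int h\,d(\Th\beta)=\E\big[u(X)-\widehat u(Y)\big]\le\Delta+K\,\E\,d(X,Y).
\]
Take the supremum over $h$ and the infimum over couplings.
\end{proof}

The coupling $(f(x),f(y))$ shows that $\Th$ meets this condition with $K=K_F$. On such a space, the bound with $\min\{K_F,K_T\}$ therefore also holds when $K_T$ is measured only between individual states.

\end{document}
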